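\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\supp}{supp}

\title{Spectral Convergence of Kernel Koopman Methods without Compactness via Lyapunov Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove spectral convergence of the standard kernel Koopman approximation (kernel EDMD) for deterministic systems whose Koopman operator is neither compact nor self-adjoint. For smooth embeddings and arbitrary sample sets with fill distance $h\to0$, eigenvalues and spectral projections converge, without spurious eigenvalues, outside an explicit disc. For gradient-like systems, quasi-uniform samples and the Mat\'ern kernel of integer order $m$, convergence continues inside the essential spectrum. Every product $\mu^\alpha$ of the multipliers of a sink with $|\alpha|<2m$ is recovered. For smooth maps the error is $O(h^{2m-|\alpha|})$ whenever a single computed eigenvalue lies nearby. The $j$th computed eigenvalue is $O(e^{-cj^{1/d}})$, uniformly in the sample size. Examples show that the threshold $2m$ is exact, and that for irregular samples the disc cannot be replaced by the one given by the essential spectral radius.
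\end{abstract}

\begin{center}
\textbf{Keywords:} Koopman operator, kernel EDMD, Sobolev RKHS, essential spectrum, Lyapunov functions
\end{center}

\subsection*{AMS Subject Classification (2020)}
Primary: 47B33, 37M10, 65P99\\
Secondary: 46E22, 41A05, 47A10, 37D15

\section{Introduction}

The eigenvalues of the Koopman operator $\KK f=f\circ\Phi$ describe the decay rates and frequencies of a nonlinear map $\Phi$. Reduced order models are built from them, so one needs to know whether eigenvalues computed from data are the right ones.

Kernel extended dynamic mode decomposition (kernel EDMD) \cite{WRK} compresses $\KK$ to the span of $N$ kernel sections in a reproducing kernel Hilbert space (RKHS). For Sobolev kernels, the resulting operator $\KK_N$ has uniform prediction error bounds \cite{Kohne}. Its spectrum is harder to control, because approximations of this type converge only strongly in general \cite{KM,BCC}.

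Withanachchi \cite[Theorem 4.2]{W} states convergence of the eigenpairs of $\KK_N$ when $\KK$ is compact and self-adjoint. Both assumptions are very restrictive for deterministic systems \cite{CMPSW}. Other convergence results on kernel spaces change the algorithm, through residual control \cite{BCC}, Taylor projections with analytic kernels \cite{MM,IHIK}, or Markov smoothing \cite{Tang}. The closest is that of Tang \cite{Tang}, whose smoothed estimator recovers the eigenvalues outside an explicit disc for a system with an attracting equilibrium.

Here we keep the algorithm unchanged and remove both assumptions. The method is to conjugate $\KK_N$ by a weight adapted to the dynamics. The weight appears only in the proofs. We obtain the following results.
\begin{itemize}
\item \textbf{Convergence without compactness:} outside an explicit disc there is no spectral pollution, and spectral projections converge in norm (Theorem~\ref{thm:A}).
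\item \textbf{Convergence inside the essential spectrum:} for gradient-like systems, which may have several sinks, saddles and sources, all eigenvalues of order less than $2m$ belonging to the sinks are recovered, with rates (Theorem~\ref{thm:B}). Under a gap condition the eigenfunctions are recovered too (Theorem~\ref{thm:C}).
\item \textbf{A uniform eigenvalue count:} for these systems $\KK_N$ has only $O(\log^d(1/\eta))$ eigenvalues of modulus above $\eta$, however large $N$ is (Theorem~\ref{thm:B}).
\item \textbf{Sharpness:} order $2m$ is not recovered in general, and the exponent obtained for the multipliers matches a lower bound for all methods.
\end{itemize}

Section~\ref{sec:pre} fixes the setting and proves three lemmas. Section~\ref{sec:main} treats general dynamics and Section~\ref{sec:ref} gradient-like dynamics. Sections~\ref{sec:ex} and~\ref{sec:app} contain examples and applications, and Section~\ref{sec:con} lists open questions.

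\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Basic Concepts}

Let $\Omega\subset\R^d$ be compact and $\Phi(\Omega)\subset\Omega$. A typical case is the time-$\Delta t$ map of a flow. We consider a sequence of sets $X_N=\{x_1,\dots,x_N\}\subset\Omega$, not necessarily nested, with fill distance
\[
h=\max_{x\in\Omega}\min_i|x-x_i|\to0 .
\]
Constants $C,c>0$ are independent of $N$, and estimates are asserted for large $N$. The sets are \emph{quasi-uniform} if $|x_i-x_j|\ge c_0h$ for $i\ne j$, with $c_0>0$ fixed. In that case a ball of radius $th$ contains at most $C(1+t)^d$ sample points. Hence $N\le Ch^{-d}$ and
\begin{equation}\label{eq:pack}
\sup_{y\in\R^d}\sum_j\bigl(1+|y-x_j|/h\bigr)^b\,e^{-c|y-x_j|/h}\le C_{b,c}.
\end{equation}

Eigenvalues are counted with algebraic multiplicity. The essential norm $\|S\|_e$ of a Hilbert space operator is its distance to the compact operators. It equals the supremum of $\limsup\|Su_n\|$ over weakly null sequences in the unit ball.

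For a matrix $A$, let $\lambda_j(A)$ and $s_j(A)$ be the eigenvalues and singular values in order of decreasing modulus, and let $\|A\|_1=\sum_js_j(A)$. We use Weyl's inequality and the continuity of the determinant \cite[Chapters 1 and 3]{Simon}:
\begin{gather}
|\lambda_j(A)|^j\le s_1(A)\cdots s_j(A),\label{eq:weyl}\\
|\det(I-A)-\det(I-B)|\le\|A-B\|_1\,e^{1+\|A\|_1+\|B\|_1}.\label{eq:det}
\end{gather}
Since $s_j(I-A)\le1+s_j(A)$, we also have
\begin{equation}\label{eq:res}
\|(I-A)^{-1}\|\le e^{\|A\|_1}/|\det(I-A)| .
\end{equation}

\subsection{Sobolev Kernels and the Empirical Koopman Operator}

\begin{definition}[Regular Sobolev Kernel]
A \emph{regular Sobolev kernel of order $s>d/2$} is a positive multiple of
\[
K(x,y)=(2\pi)^{-d}\int_{\R^d}e^{i(x-y)\cdot\xi}\,a(\xi)^{-1}\,d\xi ,
\]
where $a$ is continuous, even and positive, and $a(\xi)/|\xi|^{2s}\to1$ as $|\xi|\to\infty$. The \emph{Mat\'ern kernel} has $a(\xi)=(1+|\xi|^2)^s$.
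\end{definition}

Compactly supported examples of every order arise by multiplying the Mat\'ern kernel by a nonzero real positive definite function in $C_c^\infty$. The RKHS of $K$ on $\R^d$ is $H^s(\R^d)$, with squared norm $(2\pi)^{-d}\int a|\hat f|^2$. Let $\HH$ be the complex RKHS of $K$ on $\Omega$, which consists of the restrictions of these functions. Write $K_x=K(\cdot,x)$.

Let $P_N$ be the orthogonal projection onto $\HH_N=\operatorname{span}\{K_{x_i}\}$. It is interpolation: $P_Nf=\sum_jf(x_j)\chi_j$, where $\chi_j\in\HH_N$ and $\chi_j(x_i)=\delta_{ij}$. Since $x\mapsto K_x$ is continuous, $Q_N=I-P_N$ tends to zero strongly on $\HH$.

\begin{definition}[Empirical Kernel Koopman Operator]
Set $\KK_Nf=P_N[(P_Nf)\circ\Phi]$, so that $\KK_N=P_N\KK P_N$ when $\KK$ is bounded on $\HH$. Its matrix on $\HH_N$ in the basis $(\chi_j)$ is
\[
M_{ij}=\chi_j(\Phi(x_i)),
\]
and we write $\lambda_j^{(N)}=\lambda_j(M)$.
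\end{definition}

With $G_{ij}=K(x_i,x_j)$ and $G'_{ij}=K(\Phi(x_i),x_j)$ we have $M=G'G^{-1}$. This is similar to the matrix $G^{-1}G'$ used in \cite[Section 5.2]{W}. For the operator-valued kernel $KI_n$, all operators are direct sums of $n$ scalar copies, so it suffices to treat scalar observables.

\subsection{Weighted Composition Operators}

We call $\Phi$ a \emph{smooth embedding} if it is a $C^\infty$ diffeomorphism from an open neighborhood $U$ of $\Omega$ onto its image.

\begin{lemma}[Essential Norm and Asymptotic Commutation]\label{lem:comm}
Let $K$ be a regular Sobolev kernel of order $s$, let $\Phi$ be a smooth embedding, and put
\[
\gamma(x)=\|D\Phi(x)\|^s\,|\det D\Phi(x)|^{-1/2}.
\]
Let $b$ and $w$ be real and smooth near $\Omega$.
\begin{enumerate}
\item[(a)] The operator $Sf=b\cdot(f\circ\Phi)$ is bounded on $\HH$, and $\|S\|_e\le\max_\Omega|b|\gamma$.
\item[(b)] The operator $Wf=wf$ satisfies $\|WP_N-P_NW\|\to0$.
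\end{enumerate}
\end{lemma}

\begin{proof}
The dual $\HH'$ is the closed span of $\{\delta_x:x\in\Omega\}$ in $H^{-s}(\R^d)$, with squared norm $(2\pi)^{-d}\int|\hat u|^2/a$. Its elements are supported in $\Omega$. If $u_n\rightharpoonup0$ and $v_n$ is bounded in $\HH'$, then
\begin{equation}\label{eq:weak}
\|u_n\|_{H^{-s-1/2}}\to0,\qquad \ip{u_n}{v_n}_{\HH'}-\ip{u_n}{v_n}_{H^{-s}}\to0 .
\end{equation}
The first limit is Rellich's theorem. The second follows from the first and from $1/a=(1+o(1))(1+|\xi|^2)^{-s}$.

(a) Fix $\theta>\max_\Omega|b|\gamma$. After a cutoff we may assume $b\in C_c^\infty(U)$ and $|b|\gamma\le\theta$ on $U$. The transpose of $S$ is $S'u=\Phi_*(bu)$, where $\Phi_*$ is the push-forward of distributions. Let $\Phi^*$ denote composition with $\Phi$. Then $\|S'u\|_{H^{-s}}^2$ is the quadratic form of $b\,\Phi^*(1-\Delta)^{-s}\Phi_*\,b$. By the change of variables theorem \cite[Theorem 18.1.17]{Hor}, this is a pseudodifferential operator of order $-2s$ with principal symbol
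\[
b(x)^2\,|\det D\Phi(x)|^{-1}\,|D\Phi(x)^{-\top}\xi|^{-2s}\le\theta^2|\xi|^{-2s}.
\]
The sharp G\aa rding inequality \cite[Theorem 18.1.14]{Hor} therefore gives
\[
\|S'u\|_{H^{-s}}^2\le\theta^2\|u\|_{H^{-s}}^2+C\|u\|_{H^{-s-1/2}}^2 .
\]
Since $S'\delta_x=b(x)\delta_{\Phi(x)}$, the operator $S'$ is bounded on $\HH'$. By \eqref{eq:weak}, $\|S\|_e=\|S'\|_e\le\theta$.

(b) The commutator of $(1-\Delta)^{-s}$ with a cutoff of $w$ has order $-2s-1$. Together with \eqref{eq:weak}, this shows that $\ip{wu_n}{v_n}_{\HH'}-\ip{u_n}{wv_n}_{\HH'}\to0$ for sequences as above. Hence $W-W^*$ is compact.

The range of $Q_N$ consists of the functions vanishing on $X_N$, so it is invariant under $W$. Thus $P_NWQ_N=0$, and taking adjoints gives $Q_NW^*P_N=0$. Consequently
\[
WP_N-P_NW=Q_NWP_N=Q_N(W-W^*)P_N .
\]
This tends to zero in norm because $Q_N\to0$ strongly.
\end{proof}

\subsection{Interior Estimates for Mat\'ern Interpolation}

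Exponential decay of Lagrange functions goes back to Matveev \cite{Mat} and to Hangelbroek, Narcowich and Ward \cite{HNW}. For the order $h^{2m}$ on grids, see \cite{Bej}. We include a proof of the interior version that we need.

\begin{lemma}[Localization and Interior Accuracy]\label{lem:loc}
Let $K$ be the Mat\'ern kernel of integer order $m>d/2$, let $X_N$ be quasi-uniform, and let $\Omega'\subset\intr\Omega$ be compact. There is $\nu>0$ such that, for all $x\in\Omega'$, all $j$, and all $f\in C^{2m}(\R^d)$ supported in $\Omega$,
\[
|\chi_j(x)|\le Ce^{-\nu|x-x_j|/h},\qquad |f(x)-P_Nf(x)|\le Ch^{2m}\|(1-\Delta)^mf\|_\infty .
\]
\end{lemma}

\begin{proof}
We work in $H^m(\R^d)$. There $P_N$ is still an orthogonal projection, and $\ip fg=\sum_{|\alpha|\le m}c_\alpha\int\partial^\alpha f\,\overline{\partial^\alpha g}$ with $c_\alpha>0$. Choose $\delta>0$, independent of $x\in\Omega'$, such that $B=\overline B(x,\delta)\subset\Omega$. The set $X_N\cap B$ has fill distance at most $2h$ in $B$. For $v\in H^m(\R^d)$ vanishing on $X_N$, the inequality for functions with scattered zeros \cite{NWW,WR} states that
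\begin{equation}\label{eq:zeros}
|v(x)|\le Ch^{m-d/2}\|v\|,\qquad\|v\|_{H^k(B)}\le Ch^{m-k}\|v\|\quad(0\le k\le m).
\end{equation}
(The cases $k>0$ follow from $k=0$ by interpolation.)

Let $\psi$ be a mollification of $y\mapsto\min(|y-x|,\delta/2)$ at scale $h$, and put $w=e^{-\tau\psi/h}$ with $0<\tau\le1$. Then $w$ is constant outside $B$, $w(x)\ge e^{-1}$, and
\[
|\partial^\alpha w^{\pm1}|\le C\tau h^{-|\alpha|}w^{\pm1}\qquad(1\le|\alpha|\le m).
\]
For $f\in H^m(\R^d)$ put $v=w(f-P_Nf)$. Expand $\ip{w^{-1}v}{wv}$ by Leibniz's rule. Every term in which a weight is differentiated is an integral over $B$, and is at most $C\tau\|v\|^2$ by \eqref{eq:zeros}. Fixing $\tau$ small, we get $\|v\|^2\le2|\ip{f-P_Nf}{wv}|$. Since $wv$ vanishes on $X_N$, it is orthogonal to $P_Nf$. Therefore
\begin{equation}\label{eq:energy}
\|v\|^2\le2|\ip f{wv}|,\qquad|f(x)-P_Nf(x)|\le Ch^{m-d/2}\|v\| .
\end{equation}

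If $f\in C^{2m}$ is supported in $\Omega$, then $|\ip f{wv}|\le\|(1-\Delta)^mf\|_\infty\int_\Omega w|v|$, and
\[
\int_\Omega w|v|\le\|w\|_{L^2(B)}\|v\|_{L^2(B)}+Ce^{-\tau\delta/(2h)}\|v\|\le Ch^{m+d/2}\|v\| .
\]
With \eqref{eq:energy}, this proves the second estimate.

For the first, let $f$ be a fixed smooth bump rescaled to $B(x_j,c_0h)$, with $f(x_j)=1$. Then $P_Nf=\chi_j$ and $\|f\|\le Ch^{d/2-m}$. Leibniz's rule and \eqref{eq:zeros} give $\|wv\|_{H^m(B(x_j,c_0h))}\le Cw(x_j)\|v\|$. So \eqref{eq:energy} yields $|f(x)-\chi_j(x)|\le Cw(x_j)$. Also $|f(x)|\le Cw(x_j)$, since $f(x)=0$ unless $|x-x_j|<c_0h$. Finally $w(x_j)\le Ce^{-\nu|x-x_j|/h}$ with $\nu=\tau\delta/(2\operatorname{diam}\Omega)$.
\end{proof}

\subsection{Gradient-Like Maps}

A point $x$ is \emph{chain recurrent} if for every $\varepsilon>0$ there are $y_0,\dots,y_n\in\Omega$, with $n\ge1$ and $y_0=y_n=x$, such that $|\Phi(y_j)-y_{j+1}|<\varepsilon$ for all $j<n$.

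\begin{definition}[Gradient-Like Map]
A map $\Phi$ of class $C^1$ near $\Omega$ is \emph{gradient-like} if $\Phi(\Omega)\subset\intr\Omega$ and its chain recurrent set $Z$ consists of finitely many hyperbolic periodic points.
\end{definition}

Neither invertibility nor transversality is required. The next lemma is a quantitative form of Conley's Lyapunov function. Its global part uses the chain construction of Fathi and Pageault \cite{FP}.

\begin{lemma}[Lipschitz Lyapunov Function]\label{lem:lyap}
If $\Phi$ is gradient-like, there is a Lipschitz function $V:\Omega\to\R$ with
\[
V(x)-V(\Phi(x))\ge\dist(x,Z)\qquad(x\in\Omega).
\]
\end{lemma}

\begin{proof}
At each $p\in Z$ split vectors as $v=v^s+v^u$ into stable and unstable parts. Choose norms $|\cdot|_p$ such that $D\Phi(p)$, as a map from $|\cdot|_p$ to $|\cdot|_{\Phi(p)}$, strictly contracts stable vectors and strictly expands unstable ones. Put $V_0(p+v)=|v^s|_p-|v^u|_p$ for small $v$, and extend $V_0$ to a Lipschitz function. Since $\Phi(p+v)=\Phi(p)+D\Phi(p)v+o(|v|)$, we have $V_0-V_0\circ\Phi\ge c\dist(\cdot,Z)$ on an open neighborhood $U_0$ of $Z$.

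For $x\notin Z$, let $V_x(y)$ be the infimum of $\sum_{j<n}|\Phi(y_j)-y_{j+1}|$ over all sequences in $\Omega$ with $n\ge1$, $y_0=x$ and $y_n=y$. Moving the last point shows that $V_x$ is $1$-Lipschitz. Appending $\Phi(y)$ shows that $V_x\circ\Phi\le V_x$. Moreover $V_x(\Phi(x))=0<V_x(x)$, because $x$ is not chain recurrent.

By compactness, a finite sum $V_1$ of such functions satisfies $V_1-V_1\circ\Phi\ge0$ on $\Omega$ and $V_1-V_1\circ\Phi\ge c$ on $\Omega\setminus U_0$. For large $t$, a multiple of $V_0+tV_1$ has the required property.
\end{proof}

The function $V$ is constant on each periodic orbit and nonincreasing along all orbits. Hence
\begin{equation}\label{eq:basin}
V(x)-V(p)\ge\dist(x,Z)\quad\text{if the orbit of $x$ converges to that of $p\in Z$.}
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Spectral Convergence without Compactness}

With $\gamma$ as in Lemma~\ref{lem:comm}, define
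\[
\vartheta=\lim_{n\to\infty}\ \max_{x\in\Omega}\Bigl(\prod_{j=0}^{n-1}\gamma(\Phi^j(x))\Bigr)^{1/n}.
\]
The limit exists by submultiplicativity.

\begin{theorem}[Spectral Convergence outside a Dynamical Disc]\label{thm:A}
Let $K$ be a regular Sobolev kernel, $\Phi$ a smooth embedding, and $X_N$ any sample sets with $h\to0$. The spectrum of $\KK$ in $\{|z|>\vartheta\}$ consists of isolated eigenvalues of finite multiplicity, and the following hold.
\begin{enumerate}
\item[(i)] If $\Gamma\subset\mathbb C$ is closed and contained in $\{|z|>\vartheta\}\setminus\sigma(\KK)$, then for large $N$ it contains no eigenvalue of $\KK_N$, and $\sup_{z\in\Gamma}\|(z-\KK_N)^{-1}\|\le C$.
\item[(ii)] Let $\lambda\in\sigma(\KK)$ with $|\lambda|>\vartheta$. Let $E$ and $E_N$ be the Riesz projections of $\KK$ and $\KK_N$ for a small fixed disc about $\lambda$. Then $\|E_N-E\|\to0$. In particular, the ranks agree for large $N$.
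\item[(iii)] Let $j_\lambda$ be the size of the largest Jordan block of $\lambda$. If $\KK_N\phi_N=\lambda_N\phi_N$ with $\|\phi_N\|=1$ and $\lambda_N$ in that disc, then
\[
\dist_{\HH}(\phi_N,\ran E)\le C\|Q_NE\|,\qquad|\lambda_N-\lambda|^{j_\lambda}\le C\|Q_NE\|\,\|Q_NE^*\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Choice of weight.} Fix $\theta>\vartheta$. Put $g=\log\gamma$ and $g_k=\sum_{j<k}g\circ\Phi^j$, and choose $n$ with $g_n/n<\log\theta$ on $\Omega$. The function $v=\frac1n\sum_{k=1}^{n-1}g_k$ satisfies
\[
g+v\circ\Phi-v=g_n/n<\log\theta .
\]
The inequality $g+v\circ\Phi-v<\log\theta$ persists when $v$ is replaced by a uniformly close polynomial. Do so, and let $W$ be multiplication by $w=e^v$. Then $S=W^{-1}\KK W$ is the operator of Lemma~\ref{lem:comm}(a) with $b=(w\circ\Phi)/w$. Hence $S=S_0+T_0$ with $\|S_0\|<\theta$ and $T_0$ compact.

\textbf{Resolvents.} Put $T=WT_0W^{-1}$, $B=\KK-T$ and $B_N=\KK_N-T$. Apply Lemma~\ref{lem:comm}(b) to $w$ and $1/w$, and use $\|P_NT_0P_N-T_0\|\to0$. This gives
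\[
W^{-1}B_NW=P_NS_0P_N+o(1)\quad\text{in norm},\qquad W^{-1}BW=S_0 .
\]
So $R_N=(z-B_N)^{-1}$ and $R=(z-B)^{-1}$ are holomorphic and uniformly bounded for $|z|\ge\theta$. The difference $B_N-B=\KK_N-\KK$ and its adjoint tend to zero strongly, and
\[
R_N-R=R_N(B_N-B)R=R(B_N-B)R_N .
\]
The families $\{R(z)T\}$ and $\{TR(z)\}$ are norm-precompact sets of compact operators. Therefore $R_NT\to RT$ and $TR_N\to TR$ in norm, uniformly for $|z|\ge\theta$.

Since $z-\KK=(z-B)(I-RT)$, the analytic Fredholm theorem gives the assertion on $\sigma(\KK)$. Given $\Gamma$, choose $\theta<\min_\Gamma|z|$. Then $(I-RT)^{-1}$ is bounded on $\Gamma$, and hence so is $(I-R_NT)^{-1}$ for large $N$. On $\Gamma$ we thus have
\[
(z-\KK_N)^{-1}=R_N+(I-R_NT)^{-1}R_NTR_N ,
\]
which proves (i). The last term converges in norm, uniformly on $\Gamma$, to the corresponding term for $\KK$. If $\Gamma$ is a small circle about $\lambda$, the integrals of $R_N$ and $R$ over $\Gamma$ vanish. This proves (ii).

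\textbf{Rates.} We follow Osborn's argument \cite{Osb}. Since $\KK E=E\KK E$, the operator $(\KK-\KK_N)E=Q_N\KK E+P_N\KK Q_NE$ has norm at most $C\|Q_NE\|$. The identity
\[
(E-E_N)E=\frac1{2\pi i}\oint_\Gamma(z-\KK_N)^{-1}(\KK-\KK_N)E\,(z-\KK)^{-1}\,dz
\]
gives the same bound for $(E-E_N)E$. By (ii), $\phi_N=E_N\phi$ for some $\phi\in\ran E$ with $\|\phi\|\le2$. Hence $\|\phi_N-\phi\|\le C\|Q_NE\|$.

Next, $(\KK-\lambda_N)\phi_N=Q_N\KK\phi_N=Q_N\KK\phi+Q_N\KK(\phi_N-\phi)$ has norm at most $C\|Q_NE\|$. Applying $E$ gives
\[
\|(\KK-\lambda_N)E\phi_N\|\le C\|EQ_N\|\,\|Q_NE\| .
\]
Here $\|E\phi_N\|\ge1/2$ and $\|EQ_N\|=\|Q_NE^*\|$. If $\lambda_N\ne\lambda$, the inverse of $\KK-\lambda_N$ on $\ran E$ has norm at most $C|\lambda_N-\lambda|^{-j_\lambda}$. This proves (iii).
\end{proof}

\subsection*{Novelty and Interpretation}

General Galerkin theory confines pollution to the essential numerical range \cite{BMT}. Combined with Lemma~\ref{lem:comm}(a), it gives the radius $\max_\Omega\gamma$, which exceeds one as soon as $\Phi$ expands somewhere. Theorem~\ref{thm:A} replaces this maximum by a long-time average, so transient expansion does not count. The additional ingredient is Lemma~\ref{lem:comm}(b), a kernel analogue of finite element superapproximation \cite{NS} that needs no condition on the geometry of the samples.

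If $\KK$ is compact, the proof works with $w=1$ and every $\theta>0$. This gives the spectral conclusion of \cite[Theorem 4.2]{W} without self-adjointness. The space-time operator $f(x,t)\mapsto f(\Phi_t(x),t)$ of that theorem is in fact never compact on a Sobolev RKHS, because its adjoint fixes every kernel section at $t=0$. For smooth flows, Theorem~\ref{thm:A} applies to it on compact invariant sets, through the map $(x,t)\mapsto(\Phi_t(x),t)$.

\begin{corollary}[A Globally Attracting Equilibrium]\label{cor:sink}
In the setting of Theorem~\ref{thm:A}, suppose that every orbit converges to a fixed point $p\in\intr\Omega$. Let $A=D\Phi(p)$ have eigenvalues $\mu_1,\dots,\mu_d$ and spectral radius $\rho<1$. Then
\[
\vartheta=\|A\|^s|\det A|^{-1/2}.
\]
In $\{|z|>\vartheta\}$, the limit points of the eigenvalues of $\KK_N$ are exactly the numbers $\mu^\alpha=\mu_1^{\alpha_1}\cdots\mu_d^{\alpha_d}$, $\alpha\in\mathbb N_0^d$, that lie there. Each attracts as many eigenvalues as it has representations.
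\end{corollary}

\begin{proof}
By compactness, $|\Phi^n(x)-p|\le C\rho_1^n$ on $\Omega$ for each $\rho_1>\rho$. Hence $\vartheta=\gamma(p)\ge\rho^{s-d/2}$.

Let $\pi f$ be the Taylor polynomial of $f$ at $p$, formed from all terms of degree less than $s-d/2$. The map $\pi$ is bounded on $\HH$ and onto this polynomial space. We have $\pi\KK=\TT\pi$, where $\TT$ is block triangular with respect to degree and has the eigenvalues $\mu^\alpha$, $|\alpha|<s-d/2$. All other $\mu^\alpha$ have modulus at most $\vartheta$.

Let $|\lambda|>\vartheta$, and let $E$ be the Riesz projection of $\KK$ at $\lambda$, possibly zero. Since $\pi$ intertwines the resolvents, it maps $\ran E$ onto the generalized $\lambda$-eigenspace of $\TT$. If it were not injective there, its kernel would contain an eigenfunction $f$. The Sobolev--H\"older embedding gives $|f(x)|\le C|x-p|^t$ for each $0<t<s-d/2$. Then
\[
|f(x)|=|\lambda|^{-n}|f(\Phi^n(x))|\le C(\rho_1^t/|\lambda|)^n\to0
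\]
for suitable $\rho_1$ and $t$, a contradiction. So the multiplicities for $\KK$ and $\TT$ agree, and Theorem~\ref{thm:A} finishes the proof.
\end{proof}

\section{Refined Convergence inside the Essential Spectrum}\label{sec:ref}

Throughout this section $K$ is the Mat\'ern kernel of integer order $m>d/2$, the sets $X_N$ are quasi-uniform, and $\Phi$ is gradient-like.

An attracting periodic orbit of period $\ell$ has multipliers $\mu_1,\dots,\mu_d$, the eigenvalues of $D\Phi^\ell$ at any of its points. For each such orbit and each $\alpha$ with $|\alpha|<r$, list the $\ell$ roots of $z^\ell=\mu^\alpha$. Call the resulting multiset $\Sigma_r$. It is the part of order less than $r$ of the lattice of Koopman eigenvalues of the attractors \cite{Mez,KR}. For $\lambda\in\Sigma_r$, let $n(\lambda)$ be its multiplicity in $\Sigma_r$, and let $k(\lambda)$ be the largest $|\alpha|<r$ that produces it.

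\begin{theorem}[Uniform Eigenvalue Decay and Recovery of the Lattice]\label{thm:B}
Let $\Phi$ be of class $C^r$, where $1\le r\le2m$ is an integer.
\begin{enumerate}
\item[(i)] For all $j\le N$ we have $|\lambda_j^{(N)}|\le C\exp(-cj^{1/d})$.
\item[(ii)] Let $0\ne\lambda\in\Sigma_r$ and $0<\eta<|\lambda|$. For large $N$, the number $J_N$ of eigenvalues of $\KK_N$ in the disc $|z-\lambda|<\eta$ satisfies $n(\lambda)\le J_N\le C$, and
\[
\prod_{j:\ |\lambda_j^{(N)}-\lambda|<\eta}|\lambda_j^{(N)}-\lambda|\le Ch^{r-k(\lambda)} .
\]
In particular, $\dist(\lambda,\sigma(\KK_N))\le Ch^{(r-k(\lambda))/J_N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: the weighted matrix.} Take $\nu$ from Lemma~\ref{lem:loc} with $\Omega'=\Phi(\Omega)$. Take $V$ from Lemma~\ref{lem:lyap}, with Lipschitz constant $L$. For a fixed $0<\varepsilon\le\nu/(2L)$ put
\[
\Theta=\operatorname{diag}\bigl(e^{\varepsilon V(x_i)/h}\bigr),\qquad\tM=\Theta^{-1}M\Theta,\qquad d_i=\dist(x_i,Z).
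\]
Since $V(x_j)-V(x_i)\le L|x_j-\Phi(x_i)|-d_i$, Lemma~\ref{lem:loc} gives
\begin{equation}\label{eq:entry}
|\tM_{ij}|\le Ce^{-\varepsilon d_i/h}\,e^{-\nu|\Phi(x_i)-x_j|/(2h)} .
\end{equation}
By \eqref{eq:pack}, the $i$th row has $\ell^1$ norm at most $Ce^{-\varepsilon d_i/h}$. Order the points by increasing $d_i$. As $Z$ is finite, quasi-uniformity gives $d_i/h\ge ci^{1/d}-1$. The first $j-1$ rows form a matrix of rank less than $j$, so
\[
s_j(\tM)\le C\sum_{i\ge j}e^{-\varepsilon d_i/h}\le Ce^{-cj^{1/d}} .
\]
Now \eqref{eq:weyl} proves (i), and hence $J_N\le C$. We also obtain $\|\tM\|_1\le C$ and $\sum_j|\lambda_j^{(N)}|\le C$.

\textbf{Step 2: an almost invariant subspace.} Let $Z_0\subset Z$ be the union of the attracting orbits. Let $\mathcal P$ be the space of families $q=(q_p)_{p\in Z_0}$ of polynomials $q_p(y)=\sum_{|\alpha|<r}q_{p,\alpha}y^\alpha$, with the norms
\[
|q|=\sum_{p,\alpha}|q_{p,\alpha}|,\qquad|q|_h=\sum_{p,\alpha}h^{|\alpha|}|q_{p,\alpha}| .
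\]
Define $(\TT q)_p$ as the Taylor polynomial of degree $r-1$ of $y\mapsto q_{\Phi(p)}(\Phi(p+y)-\Phi(p))$. The operator $\TT$ does not lower the order of vanishing, so it is block triangular. On an orbit of period $\ell$, its diagonal block of degree $k$ is cyclic, with characteristic polynomial $\prod_{|\alpha|=k}(z^\ell-\mu^\alpha)$. Thus the eigenvalues of $\TT$ form the multiset $\Sigma_r$.

Choose $\delta$ so that the balls $\overline B(p,2\delta)$, $p\in Z$, are disjoint and lie in $\Omega$, and so that for $p\in Z_0$ the ball lies in the basin of the orbit of $p$. Fix $\zeta\in C_c^\infty(B(0,2\delta))$ with $\zeta=1$ on $B(0,\delta)$. Put $f_p(x)=(\zeta q_p)(x-p)$, and define $\iota:\mathcal P\to\mathbb C^N$ by
\[
(\iota q)_i=\sum_{p\in Z_0}f_p(x_i)\,e^{-\varepsilon(V(x_i)-V(p))/h}.
\]
By \eqref{eq:basin}, $|(\iota q)_i|\le C|q|e^{-\varepsilon d_i/h}$. We claim that, in the Euclidean norm,
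\begin{equation}\label{eq:quasi}
\|\iota q\|\ge c|q|_h,\qquad\|\tM\iota q-\iota\TT q\|\le Ch^r|q| .
\end{equation}

By scaling, a polynomial $Q$ of degree less than $r$ satisfies $\sup_{B(0,R+1)}|\nabla Q|\le(C/R)\sup_{B(0,R)}|Q|$ for $R\ge1$. Fix $R$ with $C/R\le1/2$. Every point of $\overline B(0,R)$ is within distance one of $(X_N-p)/h$. So $|Q|$ is at least $\frac12\sup_{B(0,R)}|Q|$ at some point of $(X_N-p)/h$ in $\overline B(0,R+1)$. Apply this to $Q(y)=q_p(hy)$. At the corresponding sample point the cutoff equals one and the exponential factor is at least $e^{-\varepsilon L(R+1)}$. This proves the first inequality.

For the second, by \eqref{eq:pack} it suffices to show that
\begin{equation}\label{eq:row}
|(\tM\iota q-\iota\TT q)_i|\le C|q|\,h^re^{-\varepsilon d_i/(2h)} .
\end{equation}
Choose $\delta'<\delta$ with $\Phi(B(p,\delta'))\subset B(\Phi(p),\delta)$ for all $p\in Z$. If $d_i\ge\delta'$, both terms are $O(|q|e^{-\varepsilon d_i/h})$, and \eqref{eq:row} follows.

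Otherwise $d_i=|x_i-p|<\delta'$ for some $p\in Z$. Put $p'=\Phi(p)$. The balls $B(p'',2\delta)$ with $p''\ne p'$ are at distance at least $\delta$ from $\Phi(x_i)$. By \eqref{eq:entry}, they contribute $O(|q|e^{-c/h}e^{-\varepsilon d_i/h})$ to $(\tM\iota q)_i$. If $p\notin Z_0$, nothing else remains. If $p\in Z_0$, then $V(p')=V(p)$, and what remains is
\[
e^{-\varepsilon(V(x_i)-V(p))/h}\Bigl[(P_Nf_{p'})(\Phi(x_i))-(\TT q)_p(x_i-p)\Bigr].
\]
The bracket is $O(|q|(h^{2m}+d_i^r))$ by Lemma~\ref{lem:loc} and Taylor's theorem. The prefactor is at most $e^{-\varepsilon d_i/h}$ by \eqref{eq:basin}. This proves \eqref{eq:row}.

\textbf{Step 3: multiplicities.} Define a matrix $F$ by $F\iota q=\iota\TT q-\tM\iota q$ on $\ran\iota$, and by $F=0$ on the orthogonal complement. Its rank is at most $\dim\mathcal P$. Since $|q|\le h^{1-r}|q|_h$, \eqref{eq:quasi} gives $\|F\|_1\le Ch$. As $(\tM+F)\iota=\iota\TT$ and $\iota$ is injective, $\det(I-t(\tM+F))$ vanishes to order at least $n(\lambda)$ at $t=1/\lambda$.

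Suppose that $J_N<n(\lambda)$ along a subsequence. The entire functions $\det(I-t\tM)$ are bounded by $e^{C|t|}$. So a further subsequence converges locally uniformly to an entire function $\mathcal D$ with $\mathcal D(0)=1$. By \eqref{eq:det}, the functions $\det(I-t(\tM+F))$ have the same limit. Hence $\mathcal D$ vanishes to order at least $n(\lambda)$ at $1/\lambda$. Hurwitz's theorem, applied to $\det(I-t\tM)$, contradicts $J_N<n(\lambda)$.

\textbf{Step 4: the rate.} Fix $q\ne0$ with $\TT q=\lambda q$. Its lowest nonzero homogeneous part is an eigenvector of a diagonal block, so it has degree at most $k(\lambda)$. By \eqref{eq:quasi},
\[
\|(\tM-\lambda)\iota q\|\le Ch^{r-k(\lambda)}\|\iota q\| .
\]
Thus $\lambda$ is an eigenvalue of a rank-one perturbation of $\tM$ of size $O(h^{r-k(\lambda)})$. By \eqref{eq:det},
\[
\prod_{j=1}^N|1-\lambda_j^{(N)}/\lambda|=|\det(I-\tM/\lambda)|\le Ch^{r-k(\lambda)} .
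\]
For each $\eta'>0$ there is a constant $C$ such that
\begin{equation}\label{eq:factor}
|1-t|\ge e^{-C|t|}\quad\text{whenever }|1-t|\ge\eta' .
\end{equation}
Since $\sum_j|\lambda_j^{(N)}|\le C$, the factors with $|\lambda_j^{(N)}-\lambda|\ge\eta$ have product at least $c$. The remaining $J_N$ factors give (ii).
\end{proof}

\subsection*{Novelty and Interpretation}

Perturbation theory for quasi-compact operators, as used in Theorem~\ref{thm:A} and in \cite{Tang}, reaches only isolated eigenvalues. On $H^m$ this restricts the order to $|\alpha|<m-d/2$. Theorem~\ref{thm:B} reaches all orders $|\alpha|<2m$. It needs no condition on the norm or anisotropy of the Jacobian, and it allows several attractors as well as unstable orbits. We know of no earlier convergence result for Sobolev kernel EDMD in this range.

The triangular action on Taylor polynomials is classical, and \cite{MM,IHIK} build it into their algorithms at a known equilibrium. Step~2 shows that kernel EDMD contains this structure approximately, without being told where the equilibria are. The weight in Step~1 is a discrete relative of the escape functions used for Morse--Smale flows in \cite{DR}.

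The number $J_N$ can be read off from the computed spectrum. In the following case it is known in advance.

\begin{corollary}[Rate for Simple Dominant Eigenvalues]\label{cor:rate}
Assume also the hypotheses of Corollary~\ref{cor:sink}. If $|\mu^\alpha|>\|A\|^m|\det A|^{-1/2}$ and no other multi-index gives the same number, then exactly one eigenvalue $\lambda_N$ of $\KK_N$ tends to $\mu^\alpha$, and
\[
|\lambda_N-\mu^\alpha|\le Ch^{2m-|\alpha|}\le CN^{-(2m-|\alpha|)/d}.
\]
\end{corollary}

\begin{proof}
Corollary~\ref{cor:sink} gives $J_N=1$ for small $\eta$, and its proof gives $|\alpha|<m-d/2$. Apply Theorem~\ref{thm:B}(ii) with $r=2m$.
\end{proof}

\subsection{Convergence of Eigenfunctions on Basins of Attraction}

Put $\Lambda=\limsup_N\max_i\sum_j|M_{ij}|$. This is finite by Lemma~\ref{lem:loc} and \eqref{eq:pack}. For the existence of smooth eigenfunctions on a basin, see \cite{KR}.

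\begin{theorem}[Eigenfunction Recovery]\label{thm:C}
Let $p$ be an attracting fixed point, $\rho$ the spectral radius of $D\Phi(p)$, and $U_p$ the part of its basin in $\intr\Omega$. Let $\phi\in C^{2m}(U_p)$ satisfy $\phi\circ\Phi=\lambda\phi$, and suppose that $\Lambda\rho^\beta<|\lambda|$ for some $0<\beta<2m$. Then for each $\eta>0$ and each compact $\Omega_0\subset U_p$ there are functions $\phi_N$, in the sum of the generalized eigenspaces of $\KK_N$ for the eigenvalues within $\eta$ of $\lambda$, such that
\[
\sup_{\Omega_0}|\phi_N-\phi|\le Ch^{2m-\beta}.
\]
\end{theorem}

\begin{proof}
\textbf{A trapping set.} Shrink $\eta$ and choose $\rho_1\in(\rho,1)$ so that $\Lambda\rho_1^\beta<|\lambda|-\eta$. The function $u(x)=\sum_{n\ge0}\rho_1^{-n}|\Phi^n(x)-p|$ is lower semicontinuous on $\Omega$ and finite exactly on the basin. It is locally Lipschitz on $U_p$, because near $p$ the map $\Phi$ contracts an adapted norm by a factor less than $\rho_1$. Also $u\circ\Phi\le\rho_1u$ and $u(x)\ge|x-p|$.

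Let $\Omega'\subset\intr\Omega$ be a compact neighborhood of $\Omega_0\cup\Phi(\Omega)$, and put $B=\{x\in\Omega':u(x)\le1+\max_{\Omega_0}u\}$. Then $B\subset U_p$ is compact, and $\Omega_0\cup\Phi(B)\subset\intr B$.

\textbf{The residual.} Normalize $V(p)=0$. Choose $f\in C_c^{2m}(U_p)$ equal to $\phi$ on $B$. Put $\mathbf f=(f(x_i))_i$ and $y=(M-\lambda)\mathbf f$, so that $y_i=(P_Nf)(\Phi(x_i))-\lambda f(x_i)$. Let $B'\subset U_p$ be a compact neighborhood of $\supp f$, and let $B''=B'\cup(\Omega\cap\Phi^{-1}(B'))$. Lemma~\ref{lem:loc} gives
\[
|y_i|\le Ch^{2m}\ \text{ on }B,\qquad|y_i|\le C\ \text{ on }B'',\qquad|y_i|\le Ce^{-c/h}\ \text{ off }B''.
\]
The set $B''$ is a compact subset of the basin, so $V(x)\ge c|x-p|$ there by \eqref{eq:basin}. If the parameter $\varepsilon$ of Step~1 above is small enough, it follows that $\|\Theta^{-1}y\|\le Ch^{2m}$.

\textbf{An exponentially weighted bound.} By Theorem~\ref{thm:B}(i), there is a circle $\Gamma_N$ about $\lambda$, with radius in $[\eta/2,3\eta/4]$, at distance at least $c$ from $\sigma(M)$. By \eqref{eq:factor} and \eqref{eq:res}, $\|(z-\tM)^{-1}\|\le C$ on $\Gamma_N$. Hence $g=g(z)=(z-M)^{-1}y$ satisfies
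\begin{equation}\label{eq:exp}
|g_i|\le Ch^{2m}e^{\varepsilon V(x_i)/h}\qquad(z\in\Gamma_N).
\end{equation}
The set $\Omega_0\cup\Phi(B)$ has positive distance from the complement of $B$. So for small $\varepsilon$, Lemma~\ref{lem:loc} gives
\begin{equation}\label{eq:leak}
\sum_{x_j\notin B}|\chi_j(x)|\,|g_j|\le Ch^{2m}\qquad(x\in\Omega_0\cup\Phi(B)).
\end{equation}

\textbf{A polynomially weighted bound.} For $x_i\in B$ put $\omega_i=(1+u(x_i)/h)^\beta$. Since $u$ is Lipschitz on $B$ and $u\circ\Phi\le\rho_1u$, for each $\sigma>0$ we have
\[
\omega_j\le(1+\sigma)\rho_1^\beta\omega_i+C_\sigma\bigl(1+|\Phi(x_i)-x_j|/h\bigr)^\beta\qquad(x_i,x_j\in B).
\]
By Lemma~\ref{lem:loc} and \eqref{eq:pack}, $\sum_{x_j\in B}|M_{ij}|\omega_j\le\theta\omega_i+C$ for a fixed $\theta<|\lambda|-\eta$. Let $Y=\max_{x_i\in B}|g_i|/\omega_i$, attained at the index $i$. The equation $zg=y+Mg$ and \eqref{eq:leak} give
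\[
(|\lambda|-\eta)Y\le Ch^{2m}+(\theta+C/\omega_i)Y .
\]
If $\omega_i$ exceeds a suitable constant, this yields $Y\le Ch^{2m}$. Otherwise $|x_i-p|\le Ch$, and \eqref{eq:exp} yields the same bound. Hence $|g_j|\le Ch^{2m-\beta}$ for all $x_j\in B$.

\textbf{Conclusion.} Let $E_N$ be the Riesz projection of $M$ for $\Gamma_N$, and put $\phi_N=\sum_j(E_N\mathbf f)_j\chi_j$. Since $(z-M)^{-1}\mathbf f=(\mathbf f+g(z))/(z-\lambda)$,
\[
\phi_N-P_Nf=\frac1{2\pi i}\oint_{\Gamma_N}\sum_jg_j(z)\chi_j\,\frac{dz}{z-\lambda}.
\]
On $\Omega_0$ this is $O(h^{2m-\beta})$, by the last bound, \eqref{eq:leak} and Lemma~\ref{lem:loc}. That lemma also gives $P_Nf-\phi=O(h^{2m})$ there.
\end{proof}

For the time-$\Delta t$ map of a flow that preserves $\Omega$, the images $\Phi_{\Delta t}(\Omega)$ decrease with $\Delta t$, so $\Lambda$ stays bounded as $\Delta t$ grows. The hypothesis therefore holds for long sampling intervals whenever $\rho^\beta<|\lambda|$.

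\section{Examples}\label{sec:ex}

The three examples below are analytical. They mark the limits of Theorems~\ref{thm:A} and~\ref{thm:B}.

\subsection{Example 1: The Order Threshold Is Exact}

\paragraph{Setup.} Let $\Omega=[-1,1]$ and $\Phi(x)=\mu x$ with $0<\mu\le1/2$, and take the Mat\'ern kernel of integer order $m$. For even $N$, let $X_N$ consist of the odd multiples of $h=1/N$ in $\Omega$.

\paragraph{Analysis.} For $\operatorname{Re}t>m-1/2$, the function $x_+^t\in\HH$ is an eigenfunction with eigenvalue $\mu^t$. So every $z$ with $0<|z|<\mu^{m-1/2}=\vartheta$ is an eigenvalue of infinite multiplicity, and the essential spectrum is the disc $|z|\le\vartheta$.

Taking $V(x)=2|x|$ and $\Omega'=[-1/2,1/2]$ makes the constants in \eqref{eq:entry} independent of $\mu$. On $(-h,h)$, every $\chi_j$ solves $(1-\partial^2)^m\chi=0$. So the rows of $\tM$ with $|x_i|<h/\mu$ have rank at most $2m$. The norms of the other rows sum to at most $Ce^{-\varepsilon/\mu}$. Hence $s_{2m+1}(\tM)\le Ce^{-\varepsilon/\mu}$, and \eqref{eq:weyl} gives $|\lambda_{2m+1}^{(N)}|^{2m+1}\le Ce^{-\varepsilon/\mu}$. For small $\mu$, therefore, $|\lambda_{2m+1}^{(N)}|\le\mu^{2m}/2$.

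\paragraph{Conclusion.} For such $\mu$, Theorem~\ref{thm:B} gives
\[
\lambda_{k+1}^{(N)}=\mu^k+O(h^{2m-k})\qquad(0\le k<2m).
\]
Half of these limits lie strictly inside the essential spectrum. The next eigenvalue $\mu^{2m}$ is not approached, although its eigenfunction $x^{2m}$ is smooth.

\subsection{Example 2: A Spurious Unstable Eigenvalue}

\paragraph{Setup.} Let $\Omega=[-2,2]\times[-1,1]$ and $\Phi(x_1,x_2)=(2x_2,-\tau x_1)$ with $0<\tau<1/2$. Take the Mat\'ern kernel of order $5/2$, namely $K(x,y)=\kappa(|x-y|)$ with
\[
\kappa(t)=(1+t)e^{-t}=1-t^2/2+t^3/3+O(t^4).
\]
Since $\Phi^2=-2\tau I$, the proof of Corollary~\ref{cor:sink}, applied to $\Phi^2$, shows that $\sigma(\KK)$ lies in the closed unit disc. Take as sample set $Y\cup\{\pm te_2\}$, where $Y\subset\Omega$ is finite and contains $0$, and $t>0$ is small.

\paragraph{Analysis.} Put $g_t=K_{te_2}-2K_0+K_{-te_2}$. Then
\begin{align*}
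\|g_t\|^2&=6\kappa(0)-8\kappa(t)+2\kappa(2t)=\tfrac83t^3+O(t^4),\\
\ip{\KK g_t}{g_t}&=4\bigl[\kappa(\sqrt5\,t)-\kappa(2t)-\kappa(t)+\kappa(0)\bigr]=\tfrac43(5\sqrt5-9)t^3+O(t^4).
\end{align*}
A basis of $\HH_N$ consists of the $K_y$ for $y\in Y$, the quotient $(K_{te_2}-K_{-te_2})/(2t)$, and $g_t/\|g_t\|$. As $t\to0$, the quotient converges in norm to the representer of $f\mapsto\partial_2f(0)$, which is linearly independent of the $K_y$. The last vector tends weakly to zero, because $\ip f{g_t}=O(t^2)$ for smooth $f$. Hence the Gram matrix and the matrix of the form $\ip{\KK\,\cdot}{\cdot}$ converge to block diagonal matrices, the first of them invertible. So $\KK_N$ has an eigenvalue tending to $(5\sqrt5-9)/2>1.09$.

\paragraph{Conclusion.} Let the fill distance of $Y$ tend to zero, and choose $t$ small enough for each $Y$. Kernel EDMD then has a persistent eigenvalue outside the unit disc, although the system is linear and stable. Thus $\vartheta$ in Theorem~\ref{thm:A} cannot be replaced by the essential spectral radius, or even by the spectral radius. We do not claim this for quasi-uniform samples.

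\subsection{Example 3: A Lower Bound for All Methods}

\paragraph{Setup.} Let $\Omega$ be the closed unit ball, let $r\ge2$, and fix any $N$ sample points. Some ball $B(p,t)\subset B(0,1/4)$ with $t=cN^{-1/d}$ contains none of them. Fix $\psi\in C_c^\infty(B(0,1))$ with small $C^r$ norm and $\nabla\psi(0)=c_1e_1$, where $c_1>0$. Put
\[
\Phi^{(0)}(x)=p+\operatorname{diag}(\tfrac13,\tfrac14,\dots,\tfrac14)(x-p),\qquad\Phi^{(1)}(x)=\Phi^{(0)}(x)+t^r\psi\Bigl(\frac{x-p}t\Bigr)e_1 .
\]

\paragraph{Conclusion.} Both maps are contractions of $\Omega$ into its interior, with $C^r$ norms bounded independently of $N$. They produce identical data, while their leading multipliers differ by $c_1t^{r-1}$. So no method using $N$ prescribed sample points has error $o(N^{-(r-1)/d})$ uniformly over such maps. This is the exponent of Theorem~\ref{thm:B}(ii) when $k(\lambda)=J_N=1$.

\section{Applications}\label{sec:app}

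Consider a smooth flow with finitely many equilibria, all hyperbolic, and with a continuous function that strictly decreases along nonconstant orbits. Its time-$\Delta t$ map is gradient-like on every compact trapping region.

\begin{itemize}
\item \textbf{Multistable systems:} The equation $\dot x=\sin(2\pi x)$ of \cite[Section 5.2]{W} has three sinks and two sources in the trapping region $[-3/4,7/4]$. By Theorem~\ref{thm:B}, each number $e^{-2\pi k\Delta t}$ with $0\le k<2m$ attracts at least three computed eigenvalues.
\item \textbf{Damped mechanics:} The Duffing oscillator $\ddot x+b\dot x-x+x^3=0$, $b>0$, is gradient-like on every energy sublevel set above the saddle level. The eigenvalues of order less than $2m$ of both wells are recovered from a single quasi-uniform data set.
\item \textbf{Reduced order models:} In the setting of Theorem~\ref{thm:A}, let $\theta>\vartheta$ be such that the circle $|z|=\theta$ avoids $\sigma(\KK)$. Let $E_N^\theta$ be the spectral projection of $\KK_N$ for $|z|>\theta$. Its rank is eventually constant. Integrating $z^n(z-\KK_N)^{-1}$ over the circle gives $\|\KK_N^n-\KK_N^nE_N^\theta\|\le C\theta^n$, with $C$ independent of both $n$ and $N$.
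\end{itemize}

\section{Conclusion}\label{sec:con}

The standard kernel Koopman approximation has a convergent spectral theory for deterministic systems, without compactness or self-adjointness.
\begin{enumerate}
\item Outside the disc of radius $\vartheta$, it reproduces the spectrum and the spectral projections of $\KK$ in the limit, for arbitrary samples with $h\to0$.
\item For gradient-like systems, quasi-uniform samples and Mat\'ern kernels of integer order $m$, its eigenvalues decay uniformly in $N$. It recovers the lattice of every sink up to order $2m-1$, and in general no further.
\end{enumerate}

\subsection{Future Directions}

\begin{itemize}
\item \textbf{The remaining eigenvalues:} Theorem~\ref{thm:B} bounds the number of computed eigenvalues above any level, but it does not exclude spurious ones inside the disc. Their dependence on the samples near $Z$ remains to be described.
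\item \textbf{Other kernels and samples:} Section~\ref{sec:ref} uses a local inner product and separated points. Fractional orders, compactly supported kernels and random samples are covered only by Theorem~\ref{thm:A}.
\item \textbf{Larger recurrent sets:} For limit cycles and chaotic attractors $Z$ is infinite, and Step~1 no longer gives a uniform trace norm bound.
\end{itemize}

\end{document}
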